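# The K Smallest Distinct Costs of Assignments and Flows in Randomized Polynomial Time

Claude

*Autonomous unpublished manuscript*

ABSTRACT

*The problem of finding the K smallest distinct costs of the assignments in an $m \times m$ matrix with arbitrary real entries is considered. Ranking algorithms do not solve it in polynomial time, since exponentially many assignments may share one cost. The best previous bound for unrestricted costs is $m^{O(K)}$.*

*A randomized algorithm is presented which finds these costs, with any prescribed probability of error, in $O(K^2m^3\log Km)$ elementary calculations. The entries are only added, subtracted and compared. The bound rests on the fact that, after a shift by the length of a shortest route, every exponent in a cofactor of the associated matrix is the sum of the costs of two assignments.*

*A randomized bound polynomial in K follows for integer flows with arbitrary integer capacities. For assignments in planar bipartite graphs, and for spanning trees, the method is deterministic and also gives the number of solutions of each cost.*

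## INTRODUCTION

The solutions of an assignment problem which follow the optimal one are usually obtained by ranking [12]. Weintraub [16] observed that an optimal assignment can be repaired in $O(m^2)$ calculations after one row or column is changed. From this he derived the bound $O(Km^3)$ for the K smallest assignments; see also [3] and, for flows, [9].

When there are ties, such a list may say nothing about the alternatives to the optimum. A block of zeros of order m/2 can make the first $(m/2)!$ assignments equally costly. We call *levels* the distinct values $c_1<c_2<\cdots$ taken by the cost of an assignment, and we ask for the first K of them.

Two approaches are available. If the entries are integers, all levels can be read from a determinant with random coefficients, in time polynomial in m and in the *magnitude* of the entries [2,11,14]. For unrestricted costs, El Maalouly, Haslebacher, Taubner and Wulf [6] find an assignment at the K th level in time $m^{O(K)}$. Their algorithm is deterministic and also applies to nonbipartite graphs. For spanning trees, the exchange theorem of Mayr and Plaxton [10] likewise gives a bound with K in the exponent. To our knowledge, no bound polynomial in both K and the size of the problem was known for unrestricted costs in either case.

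Such bounds are proved here. For assignments, the first K levels are found by a randomized algorithm in $O(K^2m^3\log Km)$ elementary calculations, whatever the size of the entries and the number of ties. Costs equal to 0 or 1 give at most m+1 levels, so the result includes the known randomized solution of the bipartite exact matching problem.

The algorithm uses the correspondence between assignments and sets of disjoint circuits on which [16] is built. Nodes are added to the network one at a time. For each new node, one shortest route problem is solved, and one column of cofactors is expanded in increasing order of cost. The main point is that these cofactors contain only $O(K^2)$ exponents in the range that matters, although they describe partial assignments and not complete ones.

Several of the tools are standard. The random determinant comes from [11,14], and its deterministic forms for planar graphs and trees from [1,8]. Node weights are used as in [5], and linear systems are solved one coefficient at a time as in [4]. Superposing two partial assignments is a device familiar from work on the permanent [7].

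Section 1 contains the algorithm and its proof. Section 2 treats integer flows, planar problems and spanning trees. We do not remove the randomization for general matrices, and the method does not cover nonbipartite matching.

## 1. THE LEVELS OF THE ASSIGNMENT PROBLEM

### a) Circuit-Sets and Cofactors:

Let $D=(d_{ij})$ be a matrix of order $m\ge 2$. Its entries are real numbers or $+\infty$, the latter denoting forbidden cells. We assume that an assignment exists. Whenever we speak of the first K members of a set with fewer than K members, the whole set is meant.

An *elementary calculation* is an addition, subtraction or comparison of costs, an arithmetic operation in a field F specified below, or an operation on indices.

An optimal assignment and optimal row and column weights can be found in $O(m^3)$ calculations [5,16]. Subtracting the weights lowers every level by $c_1$. After permuting the columns, we may therefore assume

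$$d_{ii}=0,\qquad d_{ij}\ge 0 .$$

Let $E_r$ be the network with nodes $1,\dots,r$ and an arc (ij) of cost $d_{ij}$ whenever $i\ne j$ and $d_{ij}$ is finite. The assignments of the leading $r\times r$ submatrix of D correspond to the sets of node-disjoint circuits in $E_r$. Let $\Lambda_r$ be the set of their costs. An assignment can be extended by a diagonal cell, so

$$\{0\}=\Lambda_1\subseteq\Lambda_2\subseteq\cdots\subseteq\Lambda_m\subseteq[0,\infty).$$

Let $\theta_r$ be the K th smallest member of $\Lambda_r$, with $\theta_r=\infty$ if there is none. Then $\theta_r\le\theta_{r-1}$.

A *polynomial in z* will mean a finite sum of terms $az^{\xi}$, with $a\in F$ and $\xi$ real. These sums form a commutative ring. We write $P[\xi]$ for the coefficient of $z^\xi$ in P, and call $\xi$ an *exponent of P* if $P[\xi]\neq0$. Terms are ordered by increasing exponent. On polynomials with nonnegative exponents, taking the constant term $P[0]$ preserves sums and products.

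Choose an element $t_{ij}\in F$ for each arc, and put $t_{ii}=1$. Let $A_r$ be the matrix of order r with entries $t_{ij}z^{d_{ij}}$, and with 0 in the forbidden cells. Put

$$P_r=\det A_r .$$

Every exponent of $P_r$ belongs to $\Lambda_r$. The choice of the $t_{ij}$ is called *suitable* if, for every r, each of the first K members of $\Lambda_r$ is an exponent of $P_r$. In that case, the exponents of the first K terms of $P_m$ are the required levels.

Let $y_j$ be the cofactor of cell (rj) in $A_r$. For $r\ge2$ we have

$$y_r=P_{r-1},\qquad \sum_{j=1}^r (A_r)_{ij}\,y_j=\begin{cases}P_r& i=r,\\ 0& i<r.\end{cases}\tag{1}$$

Let U be the set of nodes which can be reached from r in $E_r$. For $j\in U$, let $\pi_j$ be the cost of a shortest route from r to j in $E_r$. Thus $r\in U$ and $\pi_r=0$.

*Lemma 1: For $j\in U$, every exponent of $z^{\pi_j}y_j$ is the sum of two members of $\Lambda_r$. Consequently, these polynomials have altogether at most $K(K+1)/2$ distinct exponents not exceeding $\theta_r$.*

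*Proof:* For $j=r$ the exponents belong to $\Lambda_{r-1}\subseteq\Lambda_r$, and we may take 0 as the second summand.

Let $j\ne r$. An exponent of $y_j$ is the cost of a set N of cells which covers once every row except r, and once every column except j.

Take a shortest route from r to j with no repeated node. Let N' consist of its arcs, together with the diagonal cells of all nodes of $E_r$ outside the route. Then N' has cost $\pi_j$. It covers once every row except j, and once every column except r.

Now put together N, N' and the two cells (rr) and (jj), counting repeated cells twice. Every row and every column is covered exactly twice. Viewed as edges between rows and columns, these cells form disjoint cycles of even length. Taking alternate edges on each cycle divides them into two assignments. Since $d_{rr}=d_{jj}=0$, the costs of the two assignments add up to $\operatorname{cost}(N)+\pi_j$.

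Both summands are nonnegative. If their sum is at most $\theta_r$, both are therefore among the first K members of $\Lambda_r$. This gives the count. ∎

It is essential to work with cofactors rather than with the inverse matrix. A single circuit of small cost $\varepsilon$ can introduce into the inverse a factor $1/(1-z^\varepsilon)$, which has about $\theta_r/\varepsilon$ terms in the range of interest.

### b) The Expansion Procedure:

We next describe how a system such as (1) is solved term by term. The procedure is given in a general form, since it is needed again in Section 2.

Let G be a square matrix of polynomials, with rows and columns numbered $0,\dots,q$. It is given by a list of $\tau$ terms $gz^e$, each attached to a cell and each with $e\ge0$. Assume that the matrix

$$B=\big(G_{ij}[0]\big)_{i,j=1,\dots,q}$$

is nonsingular. Suppose that polynomials $Y_0,\dots,Y_q$ and Q satisfy

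$$\sum_{j=0}^q G_{0j}Y_j=Q,\qquad \sum_{j=0}^q G_{ij}Y_j=0\quad(i=1,\dots,q).\tag{2}$$

The first K terms of $Y_0$ are given, and the first K terms of Q are required. The procedure keeps a heap of records of the form (key, row, value).

1) For each given term $az^\eta$ of $Y_0$, and each listed term $gz^e$ in a cell (i0), insert the record $(\eta+e,\ i,\ ga)$.

2) If the heap is empty, stop. Otherwise, let $\xi$ be the smallest key and remove all records with this key. For $i=0,\dots,q$, let $\rho_i$ be the sum of the values removed in row i.

3) If $\rho_1=\cdots=\rho_q=0$, go to 4. Otherwise, solve $Bv=-(\rho_1,\dots,\rho_q)^T$. Then, for each listed term $gz^e$ in a cell (ij) with $j\ge1$:

   i) if $e>0$, insert the record $(\xi+e,\ i,\ gv_j)$;

   ii) if $e=0$ and $i=0$, add $gv_j$ to $\rho_0$.

4) If $\rho_0\ne0$, output the term $\rho_0z^\xi$. If K terms have been output, stop. Otherwise, go to 2.

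*Lemma 2: Let $\theta$ be the K th exponent of Q, or $\infty$ if there is none. Suppose that the given terms of $Y_0$ include all its terms with exponent at most $\theta$. Let S be the number of distinct exponents at most $\theta$ which occur in $Y_1,\dots,Y_q$.*

*Then the procedure outputs the first K terms of Q. It solves S systems with matrix B and creates at most $(S+K)\tau$ records.*

*Proof:* For a real number $\xi$, define

$$\sigma_i(\xi)=\sum g\,Y_j[\xi-e],$$

where the sum is over the listed terms $gz^e$ in the cells (ij) of row i for which $j=0$ or $e>0$. Write $Y[\xi]=(Y_1[\xi],\dots,Y_q[\xi])^T$. Comparing coefficients in (2) gives

$$B\,Y[\xi]=-\big(\sigma_1(\xi),\dots,\sigma_q(\xi)\big)^T,\qquad Q[\xi]=\sigma_0(\xi)+\sum_{j=1}^qG_{0j}[0]\,Y_j[\xi].\tag{3}$$

Let X be the finite set of numbers $\eta+e$, where $\eta$ is an exponent of some $Y_j$, $0\le j\le q$, and e is the exponent of a listed term. If $\xi\notin X$, all $\sigma_i(\xi)$ vanish. Since B is nonsingular, (3) then gives $Y[\xi]=0$ and $Q[\xi]=0$.

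We proceed through the members $\xi\le\theta$ of X in increasing order. Suppose that the systems solved so far correspond exactly to the numbers $\eta<\xi$ with $Y[\eta]\ne0$, and that their solutions were $v=Y[\eta]$. Then all keys created so far lie in X.

Moreover, the values of the records with key $\xi$ in row i add up to $\sigma_i(\xi)$. The contributions with $j=0$ were inserted in Step 1, because $\xi-e\le\theta$. The nonzero contributions with $j\ge1$ were inserted in Step 3, at the smaller key $\xi-e$.

If there is no record with key $\xi$, (3) shows that $Y[\xi]=0$ and $Q[\xi]=0$, so nothing is missed. Otherwise, Step 2 finds $\rho_i=\sigma_i(\xi)$. By (3), a system is solved if and only if $Y[\xi]\ne0$, its solution is $Y[\xi]$, and Step 4 is reached with $\rho_0=Q[\xi]$. This completes the induction.

If $\theta$ is finite, the procedure stops at the key $\theta$. If not, it stops with an empty heap, since X is finite. Step 1 creates at most $K\tau$ records, and each of the S solutions creates at most $\tau$. ∎

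In Step 2, only the rows which occur in the removed records need be examined. Apart from solving the systems, the procedure therefore takes $O(R\log 2R)$ calculations, where $R=(S+K)\tau$.

### c) The Algorithm:

Let $Z_r$ be the matrix of constant terms of $A_r$. For a suitable choice of the $t_{ij}$ we have $\det Z_r=P_r[0]\ne0$, since 0 is the first member of $\Lambda_r$.

*Theorem 1: Let the $t_{ij}$ be suitable, and let $2\le r\le m$. Given the first K terms of $P_{r-1}$ and the matrix $Z_{r-1}^{-1}$, the first K terms of $P_r$ and the matrix $Z_r^{-1}$ can be determined in $O(K^2m^2\log Km)$ elementary calculations.*

*Proof:* Find U and the numbers $\pi_j$. As the costs are nonnegative, this takes $O(m^2)$ calculations. For $i,j\in U$ put

$$e_{ij}=d_{ij}+\pi_i-\pi_j\ge0,\qquad G_{ij}=t_{ij}z^{e_{ij}},\qquad Y_j=z^{\pi_j}y_j,$$

with $G_{ij}=0$ in forbidden cells.

No arc of $E_r$ leaves U. Hence, for $i\in U$, equation i of (1) involves only cofactors $y_j$ with $j\in U$. Multiplying it by $z^{\pi_i}$, we obtain a system of the form (2). Node r has the role of the index 0, the nodes of $U'=U\setminus\{r\}$ have the roles of $1,\dots,q$, and

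$$Y_0=P_{r-1},\qquad Q=P_r .$$

We show that B is nonsingular, and that a system with matrix B can be solved in $O(m^2)$ calculations. Let H be the network on $1,\dots,r-1$ formed by the arcs with $d_{ij}=0$. Let H' be the network on U' formed by the arcs with $e_{ij}=0$.

Around any circuit in U', the $d_{ij}$ and the $e_{ij}$ have the same sum, and all of them are nonnegative. Thus H and H' have the same circuits within U'. Since no arc of H leaves U', the strongly connected components of H' are strongly connected components of H.

Any two nodes of such a component are joined in both directions by routes of cost zero. Therefore $\pi$ is constant on the component, and $e_{ij}=d_{ij}$ there. It follows that B is block triangular, and that each of its diagonal blocks is a diagonal block of the block triangular form of $Z_{r-1}$.

These blocks are nonsingular, and their inverses are the corresponding blocks of $Z_{r-1}^{-1}$. The components and their order are found in $O(m^2)$ calculations. Substitution block by block then solves each system in $O(m^2)$ calculations.

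We now apply Lemma 2. By suitability, $\theta=\theta_r$, and the given terms of $P_{r-1}$ include all those with exponent at most $\theta_{r-1}$. Since $\theta_r\le\theta_{r-1}$, the hypothesis of the lemma holds. We have $\tau\le m^2$, and Lemma 1 gives $S\le K(K+1)/2$. The first K terms of $P_r$ are thus found within the stated bound.

Finally, $Z_r$ is obtained from $Z_{r-1}$ by adding a row and a column, and both matrices are nonsingular. The usual bordering formula gives $Z_r^{-1}$ in $O(m^2)$ calculations. ∎

*Theorem 2: Let $0<\delta<1$. The first K levels of an assignment problem of order m with arbitrary real costs can be determined, with probability of error at most $\delta$, in*

$$O(K^2m^3\log Km)$$

*elementary calculations. For F one may take the integers modulo any prime $p\ge m^2K/\delta$.*

*An assignment at any one of these levels can be found with at most $m\lceil\log_2m\rceil$ further runs of the algorithm, each with the same bound on its probability of error.*

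*Proof:* Reduce D as in a), and choose the $t_{ij}$, $i\neq j$, independently and uniformly in F.

For $\xi\in\Lambda_r$, the coefficient $P_r[\xi]$ is a polynomial of degree at most m in the $t_{ij}$. Different assignments have different sets of off-diagonal cells, and so contribute different monomials. This polynomial is therefore not identically zero. A nonzero polynomial of degree at most m vanishes at a uniformly chosen point with probability at most $m/p$ [15]. Suitability concerns at most mK coefficients, so it fails with probability at most $m^2K/p\le\delta$.

Start with $P_1=1$ and $Z_1=(1)$, and apply Theorem 1 for $r=2,\dots,m$. Add $c_1$ to the exponents found for $P_m$. The run is abandoned if it meets a division by zero or exceeds the bound of Theorem 1. Neither can happen for a suitable choice.

To find an assignment of cost $c_k$, $k\le K$, observe that forbidding cells creates no new level. If $c_k$ is still attained, it is therefore still among the first K levels, and one run detects it. Divide the permitted cells of a row into two halves, and test whether $c_k$ is attained when only the first half is kept. If it is, keep that half; if not, keep the other. After at most $\lceil\log_2m\rceil$ tests per row, only the cells of the required assignment remain. ∎

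### d) Comparison with Other Approaches:

The three earlier methods depend on different features of the problem. Table 1 lists them together with the present one. Here $N_K$ is the number of assignments of cost less than $c_K$, plus one, and W is the largest absolute value of a finite entry.

| Method | Costs | Time to find $c_K$ | Randomized |
|---|---|---|---|
| Ranking [3,16] | real | $O(N_Km^3)$ | no |
| Full determinant [2,11,14] | integer | polynomial in m and W | yes |
| El Maalouly et al. [6] | unrestricted | $m^{O(K)}$ | no |
| Theorem 2 | real | $O(K^2m^3\log Km)$ | yes |

Table 1

Both $N_K$ and W may be exponential in the length of the input, even for $K=2$. When there are no ties, ranking remains the faster method.

A bound polynomial in $\log K$ cannot be expected. Take diagonal blocks $\left(\begin{smallmatrix}0&a_i\\0&0\end{smallmatrix}\right)$ and forbid all other cells. The levels are then the subset sums of the $a_i$, and a binary search on K would solve the subset sum problem. We do not know whether $K^2$ can be replaced by K in Theorem 2.

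In a nonbipartite graph, the superposition used in Lemma 1 may contain odd cycles, and then it does not divide into two perfect matchings. The bound of [6] for such graphs is not improved here.

## 2. APPLICATIONS

Two consequences of Theorem 2 require no further construction.

i) *A prescribed cost.* Let T be a real number, and let k be the number of levels not exceeding T. Double K until the list of levels passes T or is exhausted, allowing an error probability $\delta/2^s$ in run s. This decides whether some assignment costs exactly T. With probability at least $1-\delta$, the answer is correct and is reached in a number of calculations polynomial in m and k.

ii) *Several criteria.* The proofs use only the addition, subtraction and order of the costs, so they hold in any totally ordered abelian group. In particular, let each cell carry a vector of costs. Order the vectors by a fixed weighted sum, breaking ties lexicographically. Theorem 2 then lists the first K distinct cost vectors of assignments, without passing through the assignments which share a vector.

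The method also applies to the following problems.

### i) Integer Flows in Networks with Linear Costs.

Consider a network with n arcs and no loops or isolated nodes. The supplies and the lower and upper bounds are arbitrary integers, and the costs are real. Assume that a feasible flow exists. An optimal integer flow $x^*$ can be found in strongly polynomial time [13].

*Theorem 3: Given $x^*$, the K smallest distinct costs of integer flows can be determined, with probability of error at most $\delta$, in $O(K^5n^3\log Kn)$ elementary calculations.*

*Proof:* We may assume $K\ge2$. We first show that each of these costs is attained by a flow x with $|x_a-x^*_a|\le K-1$ on every arc a.

Take any integer flow of the cost in question. Its difference from $x^*$ is a sum of unit flows around cycles, each of which agrees in sign with that difference on every arc it uses. Adding any subcollection of these unit flows to $x^*$ gives a feasible flow. Hence each cycle has nonnegative cost. Discard those of cost zero, and suppose that s remain. Adding them one at a time produces s+1 distinct costs, the last of which is the given one. Thus $s\le K-1$, as claimed.

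We may therefore tighten the bounds to within $K-1$ of $x^*$ without changing the first K costs. After subtracting the new lower bounds, which changes the cost by a constant, we have $0\le x_a\le u_a$ with $u_a\le2K$. We keep the name $x^*$ for the translated optimal flow.

Form an assignment problem with $u_a$ rows for each arc a, and with

$$h_v=\sum_{a\text{ into }v}x^*_a+\sum_{a\text{ out of }v}(u_a-x^*_a)$$

columns for each node v. Both the number of rows and the number of columns equal $\sum_a u_a\le2Kn$. A row of the arc $a=(vw)$ may be assigned to a column of w, at the cost of a, or to a column of v, at cost zero.

Let $x_a$ be the number of rows of a which are sent to w. The columns of each node are filled exactly when x has the same net inflow as $x^*$ at every node. Thus every assignment gives a feasible integer flow of the same cost, and every feasible integer flow arises in this way. Theorem 2 gives the bound. ∎

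In an acyclic network, Theorem 3 gives the K smallest total lengths of any prescribed number of arc-disjoint routes between two nodes. For loopless routes in general networks, no similar result can be expected. With unit lengths and $K=m$, the list of distinct lengths would show whether the two nodes are joined by a Hamiltonian route. Routes and assignments, which can be ranked by the same scheme [16], thus behave differently once ties are disregarded.

### ii) Planar Assignment Problems.

Call an assignment problem *planar* if the bipartite graph of its permitted cells is planar. By Kasteleyn's theorem [8], signs $\pm1$ can then be placed on the permitted cells, in polynomial time, so that all nonzero terms in the expansion of the determinant are equal.

*Theorem 4: Given such signs for a planar problem, the first K levels, and the exact number of assignments at each of them, can be determined without randomization in $O(K^2m^3\log Km)$ elementary calculations. The field operations are on rational numbers of polynomial length.*

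*Proof:* Reduce D as in Section 1, and multiply each row of signs by its diagonal sign. The term of the diagonal assignment is now +1, and hence so is every nonzero term. Use these signs as the $t_{ij}$, over the rationals.

An assignment of a leading submatrix extends by diagonal cells without changing its term. Thus $P_r[\xi]$ is the number of assignments of cost $\xi$ in that submatrix. In particular, the choice is suitable, and Theorem 1 applies.

The coefficients of the cofactors are integers of absolute value at most m!. The entries of $Z_r^{-1}$ are quotients of such integers. All other field elements used are formed from these by a bounded number of matrix products, sums and divisions. ∎

Adding up the multiplicities gives the cost of the N th smallest assignment of a planar problem. The time is polynomial in m and in the index of its level, even when N is exponentially large.

### iii) Spanning Trees.

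*Theorem 5: In a connected graph with m nodes, n edges and real weights, the K smallest distinct weights of spanning trees, and the number of trees of each of these weights, can be determined without randomization in $O(Kn^2m^2\log 2Kn)$ elementary calculations. The field operations are on rational numbers of polynomial length.*

*Proof:* Put $q=m-1$, and number the edges so that $1,\dots,q$ form a minimum spanning tree. Orient the edges arbitrarily. Let $u_f\in\{0,\pm1\}^q$ express the incidence vector of edge f in the basis formed by this tree. Any q of these vectors have determinant $\pm1$ if the edges form a spanning tree, and 0 otherwise. If $u_f(i)\ne0$, edge f can replace edge i in the tree, so the weights satisfy $w_f\ge w_i$.

For $q\le s\le n$, let

$$L_s=\sum_{f\le s}z^{w_f}u_fu_f^T,\qquad T_s=\det L_s .$$

By the Cauchy–Binet formula, $T_s[\xi]$ is the number of spanning trees of weight $\xi$ within the first s edges. The polynomial $T_q$ has one term.

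To pass from $s-1$ to s, put

$$Y_0=T_{s-1},\qquad Y=(Y_1,\dots,Y_q)^T=z^{w_s}\operatorname{adj}(L_{s-1})\,u_s .$$

Then

$$Y_0+u_s^TY=T_s,\qquad z^{-w_i}\big(L_{s-1}Y-z^{w_s}u_sY_0\big)_i=0\quad(i=1,\dots,q).$$

This is a system of the form (2), with $\tau=O(nm^2)$. The exponents in row 0 are zero. Those in row $i\ge1$ have the form $w_f-w_i$ with $u_f(i)\ne0$, and so are nonnegative. The determinant of B is the constant term of $z^{-(w_1+\cdots+w_q)}T_{s-1}$. It counts minimum spanning trees and is therefore positive.

For a set I of edges, let $U_I$ be the matrix of their vectors, and let $w(I)$ be their total weight. For $i\le q$, $u_i$ is the i th unit vector, so the Cauchy–Binet formula also gives

$$Y_i=\sum_{I}z^{w(I)+w_s}\,\det[U_I,u_i]\,\det[U_I,u_s],$$

where I ranges over the subsets of $\{1,\dots,s-1\}$ with $q-1$ members. Every exponent of $Y_i$ is consequently the weight of a spanning tree within the first s edges. Hence $S\le K$ in Lemma 2.

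Every exponent of $T_{s-1}$ is an exponent of $T_s$, so the first K terms of $T_{s-1}$ satisfy the hypothesis of that lemma. Each system is solved by Gaussian elimination in $O(m^3)=O(nm^2)$ calculations. One step therefore takes $O(Knm^2\log 2Kn)$ calculations, and there are fewer than n steps.

The coefficients of $T_s$ and $Y_i$ are integers of absolute value at most $2^n$. The entries of B are integers of absolute value at most n. All field elements used thus have polynomial length. ∎
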